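\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}

\title{Tight Dimension-Free Bounds for the Tour on the Centers of Disjoint Uniform Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Salesman Problem with Neighborhoods (TSPN) on uniform balls, we look for a shortest closed curve that meets $n$ given balls of radius $R$. When the balls are disjoint, the standard algorithm returns an optimal TSP tour on their centers. Bercea showed that its asymptotic approximation factor in the plane is at most $3.53$, and raised the prospect of factors for balls in $\mathbb{R}^d$ that do not grow exponentially with $d$.

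We determine the best dimension-free factor of this algorithm exactly. For every $n\ge3$ and every lower bound $s\ge 2R$ on the distances between the centers, the worst instance over all dimensions is the regular simplex of side $s$. For touching balls, its ratio tends to
\[
\rho=\bigl(2\sin(\pi/18)\bigr)^{-3/2}=4.8859\ldots
\]
as $n\to\infty$. In a fixed dimension $d$, the asymptotic factor lies between $\rho-O(1/d)$ and $\rho$, and this stays true if the points of contact are re-optimized after the order is chosen. The factor of the tour on the centers already exceeds $4$ in $\mathbb{R}^4$, so the planar bound does not extend to that dimension. In $\mathbb{R}^3$, our upper bound improves the known factor of $7.01$. We also obtain the optimal dimension-free form of the packing lemma used in earlier analyses.
\end{abstract}

\section{Introduction}

We consider the Traveling Salesman Problem with Neighborhoods (TSPN) when the neighborhoods are disjoint balls of a common radius $R$ in $\mathbb{R}^d$. The geometric study of TSPN goes back to Arkin and Hassin~\cite{AH}. In fixed dimension, both the TSP on points~\cite{Arora,Mitchell} and the TSPN on disjoint uniform balls~\cite{DM,Bod,CJ} have approximation schemes. Much attention has nevertheless gone to a simpler method, which ignores the radius and tours the \emph{centers}. It is a building block of algorithms for overlapping balls~\cite{DM,DT}. A common variant keeps only the order of this tour and then optimizes the point at which each ball is visited~\cite{Yuan}.

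Let $TSP^*$ be an optimal tour on the centers and $TSPN^*$ an optimal tour on the balls. The analysis of Dumitrescu and Mitchell~\cite{DM} has two parts: the detour bound
\begin{equation}\label{eq:detour}
|TSP^*|\le |TSPN^*|+2Rn,
\end{equation}
and a packing lemma, which in the plane reads $|TSPN^*|\ge\frac{\pi}{4}Rn-\pi R$. Together they give an asymptotic factor of $3.547$. The same paper has an example with ratio close to $2$. Bercea~\cite{Bercea} lowered the factor to $3.53$ by charging the detour to the edges of the tour. That work also proves the case $n=3$ of a conjecture of H\"ame, Hyyti\"a and Hakula~\cite{HHH}, according to which $2Rn$ can be replaced by $\sqrt3Rn$ when $R$ is small.

Packing arguments based on volume deteriorate with the dimension. Dumitrescu and T\'oth~\cite{DT} obtain a factor of $7.01$ for disjoint unit balls in $\mathbb{R}^3$, and Elbassioni et al.~\cite{EFS} obtain $O(2^d/\sqrt d)$ for disjoint balls of arbitrary radii. Bercea suggested that lower bounds which avoid packing could remove the exponential dependence on $d$. Some dimension-free constant is in fact easy to get by looking at three balls at a time. Tekdas et al.~\cite{TBI} prove $|TSPN^*|\ge0.239Rn$ for disks in this way. Since three centers span a plane, their argument carries over to $\mathbb{R}^d$, where~\eqref{eq:detour} turns it into a factor of about $9.4$. The question we address is how far this can go: what is the best factor that holds in every dimension, and which instances prevent a better one?

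\paragraph*{Contributions.}
We answer this question for every number of balls and every separation between them. For $n\ge3$ and $0<R\le\frac12$, let $\mu_k=2-2\cos(2\pi k/n)$ and define $\kappa_n(R)>0$ by
\begin{equation}\label{eq:kappa}
\kappa_n(R)^2=\max_{\lambda>0}\ \lambda\Bigl(\frac1{2n}\sum_{k=0}^{n-1}\frac{\mu_k}{\lambda+\mu_k}-R^2\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Consider $n\ge3$ balls of radius $R>0$ in a Euclidean space of any dimension, whose centers are at pairwise distance at least $s\ge2R$. Then
\[
|TSP^*|\le\frac{|TSPN^*|}{\kappa_n(R/s)} .
\]
Equality holds when the centers are the vertices of a regular simplex of side $s$. For $\rho_n=1/\kappa_n(\frac12)$, the factor that corresponds to $s=2R$, we have
\[
\rho\le\rho_n\le\rho+O(2^{-n}),\qquad\text{where }\rho=\bigl(2\sin(\pi/18)\bigr)^{-3/2}=4.8859\ldots
\]
\end{theorem}

For example, $\rho_3=4+2\sqrt3$, $\rho_4\approx5.70$, $\rho_5\approx5.22$ and $\rho_6\approx5.04$. Running Christofides' algorithm~\cite{Chr} on the centers therefore gives an asymptotic $7.33$-approximation in time polynomial in both $n$ and $d$. The theorem also has consequences for each half of the classical analysis.

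\begin{cor}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] $|TSPN^*|\ge 2Rn/\rho_n=(0.4093\ldots-O(2^{-n}))Rn$, with equality for $n$ mutually touching balls;
\item[(b)] $|TSP^*|\le|TSPN^*|+\sqrt3R\cdot|TSP^*|/s$.
\end{enumerate}
\end{cor}

Part (a) is the optimal dimension-free packing lemma. Part (b) is the inequality of H\"ame, Hyyti\"a and Hakula with $n$ replaced by the possibly larger quantity $|TSP^*|/s$.

The simplex needs $n-1$ dimensions and has no preferred order. One might hope to avoid it by fixing the dimension or by re-optimizing the points of contact. Our second theorem limits both possibilities. Let $\rho(d)$ be the upper limit, as $n\to\infty$, of the worst ratio $|TSP^*|/|TSPN^*|$ for $n$ disjoint uniform balls in $\mathbb{R}^d$. Define $\rho'(d)$ in the same way, with $TSP^*$ replaced by the shortest tour that visits the balls in the order of some optimal tour on the centers.

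\begin{theorem}\label{thm:fixed}
We have $\rho-O(1/d)\le\rho'(d)\le\rho(d)\le\rho$. Moreover, $\rho(3)>3.14$, $\rho(4)>4$ and $\rho'(5)>4$.
\end{theorem}

We do not determine $\rho(d)$ for any fixed $d\ge2$, and we do not improve the planar factor of $3.53$.

Combining the optimal packing lemma with~\eqref{eq:detour} would only give $\rho+1$. The main work is to remove this loss, by showing that a long edge between consecutive centers always pays for itself. We turn the TSPN tour into an electrical network whose resistances are proportional to its edge lengths. A quantitative form of the concavity of effective resistance, due in its qualitative form to Shannon and Hagelbarger~\cite{SH}, then compares an arbitrary tour with the tour on the simplex. What remains is one inequality per edge. As in~\cite{Bercea}, we charge edges rather than vertices, and the three-disk inequality of that paper is the geometric input for this last step. We note that the extremality of the simplex in Corollary~\ref{cor:main}(a) alone also follows from Kirszbraun's extension theorem~\cite{Kir}, by contracting the centers onto a simplex. Such a contraction forgets the long edges, so it does not give Theorem~\ref{thm:main}.

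\paragraph*{Preliminaries.}
Balls are closed, and we call them disjoint if their interiors are. Requiring strict disjointness would not change any supremum, by continuity. We scale so that $s=1$, and hence $0<R\le\frac12$.

For a cyclic order $\sigma$, we write $TSP(\sigma)$ for the polygon through the centers in that order, and $TSPN(\sigma)$ for the shortest closed curve that visits the balls in that order. We fix $\sigma$ and number the centers $O_1,\dots,O_n$ accordingly, with indices modulo $n$. A tour in this order is given by points $P_i$ with $|O_iP_i|\le R$. We set
\[
a_i=|O_iO_{i+1}|\ge1,\qquad \ell_i=|P_iP_{i+1}|,\qquad L=\sum_i\ell_i .
\]
Our goal is to prove $L\ge\kappa_n(R)\sum_ia_i$. By continuity, we may assume that every $\ell_i$ is positive.

Let $B$ be the $n\times n$ matrix with $(Bf)_i=f_{i+1}-f_i$. Then $\Delta=B^TB=BB^T$ is the Laplacian of the $n$-cycle, and its eigenvalues are the $\mu_k$. Functions of $\Delta$ are symmetric circulant matrices. We write $u_+=\max(u,0)$.

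We use one standard fact. Let $K$ be the Laplacian of a graph with positive edge weights. Then $(I+K)^{-1}$ is symmetric, its rows sum to $1$, its entries are nonnegative, and the largest entry of each column is on the diagonal. The last two claims follow by evaluating $(I+K)u=e_i$ at a smallest and at a largest coordinate of $u$.

\section{The Regular Simplex and a Structural Theorem}

\subsection{Smoothing the Simplex}

We begin with the extremal example. Its tour is obtained by replacing each center with a weighted average of all the centers, where the weights decay along the order. Define
\[
h(\lambda)=\frac1n\sum_k\frac{\lambda}{\lambda+\mu_k},
\]
so that
\begin{equation}\label{eq:h}
h'(\lambda)=\frac1n\sum_k\frac{\mu_k}{(\lambda+\mu_k)^2},\qquad
1-(\lambda h)'=\frac1n\sum_k\frac{\mu_k^2}{(\lambda+\mu_k)^2}.
\end{equation}
The function maximized in~\eqref{eq:kappa} is $\lambda(\frac{1-h}2-R^2)$. Its derivative $\frac12(1-(\lambda h)')-R^2$ decreases strictly from $\frac{n-1}{2n}-R^2>0$ to $-R^2$. Hence it has a unique maximizer $\hat\lambda$. We put $\eps=\sqrt{h'(\hat\lambda)/2}$ and $\kappa=\kappa_n(R)$. At $\lambda=\hat\lambda$ we then have
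\begin{equation}\label{eq:param}
1-(\lambda h)'=2R^2,\qquad h'=2\eps^2,\qquad \kappa=\hat\lambda\eps,\qquad 1-h=2R^2+2\kappa\eps .
\end{equation}

\begin{lemma}\label{lem:simplex}
The balls of radius $R$ centered at the $n$ vertices of a regular simplex of side $1$ have a tour with $n$ edges, each of length $\kappa_n(R)$.
\end{lemma}

\begin{proof}
Let $O_i$ be the $i$th row of $I/\sqrt2$, and let $P_i$ be the $i$th row of $\hat\lambda(\hat\lambda I+\Delta)^{-1}/\sqrt2$. Then $|O_iP_i|^2$ is a diagonal entry of $\frac12\Delta^2(\hat\lambda I+\Delta)^{-2}$, which equals $R^2$ by~\eqref{eq:h} and~\eqref{eq:param}. Likewise, $|P_iP_{i+1}|^2$ is a diagonal entry of $\frac12\hat\lambda^2\Delta(\hat\lambda I+\Delta)^{-2}$, which equals $\hat\lambda^2\eps^2=\kappa^2$.
\end{proof}

\subsection{Properties of the Parameters}

To evaluate these quantities, we substitute
\[
g=\sqrt{\frac{\lambda}{\lambda+4}}\in(0,1),\qquad\lambda=\frac{4g^2}{1-g^2},\qquad r=\frac{1-g}{1+g}.
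\]
The Poisson kernel gives $\lambda/(\lambda+2-2\cos\psi)=g\sum_{k\in\mathbb{Z}}r^{|k|}e^{ik\psi}$. Averaging over the angles $\psi\in\frac{2\pi}n\mathbb{Z}$ yields
\begin{equation}\label{eq:poisson}
h=g+2\sum_{j\ge1}g\,r^{jn}.
\end{equation}

\begin{lemma}\label{lem:limit}
Let $g_R=2\sin\bigl(\frac13\arcsin(1-2R^2)\bigr)$. Then $\kappa_n(R)\le g_R^{3/2}$, and $\kappa_n(R)\to g_R^{3/2}$ as $n\to\infty$. In particular, $1/\rho-O(2^{-n})\le\kappa_n(\frac12)\le1/\rho<0.205$.
\end{lemma}

\begin{proof}
Let $\delta=1-2R^2$. Since $h\ge g$, the function in~\eqref{eq:kappa} is at most $2g^2(\delta-g)/(1-g^2)$. This is positive only for $g<\delta$. There, its derivative has the sign of $2\delta-3g+g^3$, which is decreasing and vanishes at $g_R$ by the triple angle formula. At that point $2(\delta-g)=g(1-g^2)$, so the maximum is $g_R^3$.

Conversely, evaluating~\eqref{eq:kappa} at $g=g_R$ and using~\eqref{eq:poisson} gives $\kappa_n(R)^2\ge g_R^3-\lambda g_Rr^n/(1-r^n)$. For $R=\frac12$ we have $g_R=2\sin(\pi/18)=0.34729\ldots$, so $r<\frac12$ and $g_R^{3/2}=0.20466\ldots$
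\end{proof}

\begin{lemma}\label{lem:eps}
We have $R/\sqrt3\le\eps\le3R/4$.
\end{lemma}

\begin{proof}
Let $\nu(\lambda)=(1-(\lambda h)')/h'$, so that $\nu(\hat\lambda)=R^2/\eps^2$. By~\eqref{eq:h}, $\nu(\lambda)$ is the average of the $\mu_k$ with weights $\mu_k/(\lambda+\mu_k)^2$. Increasing $\lambda$ multiplies these weights by a factor that increases with $\mu_k$, so $\nu$ is nondecreasing. Its limit at infinity is $\tr\Delta^2/\tr\Delta=3$. This proves the first inequality.

For the second, we need $\nu(\hat\lambda)\ge\frac{16}9$. If $n\le4$, every nonzero $\mu_k$ is at least $2$ and we are done. Let $n\ge5$, and let $\lambda_*$ be the value of $\lambda$ at which $g=2\sin(\pi/18)$. We have
\[
\frac{d}{dg}\ln(gr^k)=\frac{1-g^2-2kg}{g(1-g^2)},\qquad
\frac{d}{dg}\ln(\lambda gr^k)=\frac{3-g^2-2kg}{g(1-g^2)} .
\]
Both are negative at $\lambda_*$ when $k\ge5$. Differentiating~\eqref{eq:poisson} with respect to $\lambda$ therefore shows that, at $\lambda_*$,
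\[
h'\le g'=\frac{(1-g^2)^2}{8g}<\frac9{32},\qquad(\lambda h)'\le(\lambda g)'=\frac{3g-g^3}2=\frac12 .
\]
Thus $1-(\lambda h)'\ge\frac12\ge2R^2$ at $\lambda_*$, which implies $\hat\lambda\ge\lambda_*$. We conclude that $\nu(\hat\lambda)\ge\nu(\lambda_*)\ge\frac12\cdot\frac{32}9=\frac{16}9$.
\end{proof}

\subsection{Structural Theorem}

We now return to an arbitrary instance and an arbitrary tour $P_1,\dots,P_n$. Consider the $n$-cycle as an electrical network in which the edge $\{i,i+1\}$ has resistance $x_i=\ell_i/\eps$, and every vertex is joined to the ground by a unit resistance. Let $X=\diag(x_1,\dots,x_n)$ and
\[
G=(I+B^TX^{-1}B)^{-1},\qquad y_i=G_{i,i+1}/\eps .
\]
We call $y_i$ the \textbf{weight} of the $i$th edge. The next theorem says that the tour is at least as long as the tour of Lemma~\ref{lem:simplex}, with a surplus for every edge that is longer than its counterpart in the simplex.

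\begin{theorem}\label{thm:struct}
Every tour with all $\ell_i>0$ satisfies
\[
2(L-n\kappa)\ \ge\ \sum_{i=1}^n\Bigl(\frac{(\ell_i-\kappa)_+^2}{\ell_i+\sqrt3R}+y_i(a_i^2-1)\Bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: from the tour to the network.} For $o\in\mathbb{R}^n$, the minimum of $\|f-o\|^2+\sum_i(f_{i+1}-f_i)^2/x_i$ over $f\in\mathbb{R}^n$ is attained at $f=Go$. It equals
\[
o^T(I-G)o=\sum_{i<j}G_{ij}(o_i-o_j)^2,
\]
because the rows of $G$ sum to $1$. We apply this to each coordinate of the points $O_i$ and $P_i$ and add up. Since $\ell_i^2/x_i=\eps\ell_i$, $G_{ij}\ge0$ and $|O_iO_j|\ge1$, we get
\begin{equation}\label{eq:energy}
nR^2+\eps L\ \ge\ \sum_{i<j}G_{ij}|O_iO_j|^2\ \ge\ \frac12\tr(I-G)+\eps\sum_iy_i(a_i^2-1).
\end{equation}

\textbf{Step 2: bounding the trace.} By the Woodbury identity, $I-G=B^T(X+\Delta)^{-1}B$. Completing the square shows that, for every $n\times n$ matrix $F$,
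\[
\tr(I-G)\ge2\tr(F^TB)-\tr\bigl(F^T(X+\Delta)F\bigr).
\]
Let $M=\hat\lambda I+\Delta$ and $F_0=M^{-1}B$. We take $F=(I-T)F_0$, where $T=\diag(\tau_1,\dots,\tau_n)$ has nonnegative entries to be chosen below. Let $W=F_0F_0^T=\Delta M^{-2}$. By~\eqref{eq:h} and~\eqref{eq:param},
\[
W_{ii}=2\eps^2,\qquad 2W_{ii}-2W_{i,i+1}=(\Delta W)_{ii}=2R^2,\qquad\tr(F_0^TMF_0)=n(2R^2+2\kappa\eps).
\]
Writing $B=MF_0$ and $X+\Delta=M+(X-\hat\lambda I)$, we obtain
\[
\tr(I-G)\ge n(2R^2+2\kappa\eps)-\tr(TMTW)-2\eps\sum_i(\ell_i-\kappa)(1-\tau_i)^2 .
\]
The middle term is
\begin{align*}
\tr(TMTW)&=2\eps^2(\hat\lambda+2)\sum_i\tau_i^2+2(R^2-2\eps^2)\sum_i\tau_i\tau_{i+1}\\
&\le2\eps\bigl(\kappa+\max(2\eps,R^2/\eps)\bigr)\sum_i\tau_i^2\ \le\ 2\eps(\kappa+\sqrt3R)\sum_i\tau_i^2 .
\end{align*}
Here we used $0\le\sum_i\tau_i\tau_{i+1}\le\sum_i\tau_i^2$ and then Lemma~\ref{lem:eps}. Now choose $\tau_i=(\ell_i-\kappa)_+/(\ell_i+\sqrt3R)$. With this choice,
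\[
(\ell_i-\kappa)(1-\tau_i)^2+(\kappa+\sqrt3R)\tau_i^2=(\ell_i-\kappa)-\frac{(\ell_i-\kappa)_+^2}{\ell_i+\sqrt3R},
\]
and so
\[
\frac12\tr(I-G)\ge nR^2+n\kappa\eps-\eps(L-n\kappa)+\eps\sum_i\frac{(\ell_i-\kappa)_+^2}{\ell_i+\sqrt3R}.
\]
Substituting this into~\eqref{eq:energy} and dividing by $\eps$ finishes the proof.
\end{proof}

\begin{cor}\label{cor:kappa}
Every tour has length at least $n\kappa_n(R)$, and the tour of Lemma~\ref{lem:simplex} is optimal. Moreover,
\[
1-\sqrt3R\le\kappa_n(R)\le1-1.59R .
\]
\end{cor}

\begin{proof}
The first statement holds because the right-hand side in Theorem~\ref{thm:struct} is nonnegative.

For the upper bound, take the simplex and the points $P_i$ that Lemma~\ref{lem:simplex} provides for radius $\frac12$. The points $(1-2R)O_i+2RP_i$ form a tour for radius $R$. By Lemma~\ref{lem:limit}, its edges have length at most $1-2R+2R\cdot0.205=1-1.59R$.

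For the lower bound, let $v_i=O_{i+1}-O_i$ be the edges of the simplex. They are unit vectors with $|v_i-v_{i-1}|=\sqrt3$. Every tour in this order has
\[
L\ge\sum_i\langle v_i,P_{i+1}-P_i\rangle=n+\sum_i\langle v_{i-1}-v_i,P_i-O_i\rangle\ge n(1-\sqrt3R).\qedhere
\]
\end{proof}

\section{Tight Bounds on TSPN}

To prove Theorem~\ref{thm:main}, we show that the $i$th summand in Theorem~\ref{thm:struct} is at least $2\kappa(a_i-1)$. This is clear if $y_i\ge\kappa$. A weight can be small for two reasons: the edge is long, or many of the points $P_j$ crowd around it. In the first case the other term of the summand compensates. The second case is ruled out by disjointness.

\subsection{The Weight of an Edge}

The following lemma rests on the three-disk inequality of~\cite{Bercea}, whose short proof works in every dimension.

\begin{lemma}\label{lem:three}
For every $j$, we have $\ell_j\ge1-2R$ and $\ell_{j-1}+\ell_j\ge1-2R+\frac25R$.
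\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For the second, consider the three vectors $O_k-P_k$ with $k\in\{j-1,j,j+1\}$. Each has norm at most $R$. Hence their pairwise squared distances sum to at most $9R^2$, and their pairwise distances sum to at most $3\sqrt3R$. The triangle $O_{j-1}O_jO_{j+1}$ has perimeter at least $3$, and the triangle $P_{j-1}P_jP_{j+1}$ has perimeter at most $2(\ell_{j-1}+\ell_j)$. Therefore $3\le2(\ell_{j-1}+\ell_j)+3\sqrt3R$. Since $R\le\frac12$, this gives $\ell_{j-1}+\ell_j\ge1.5-2.6R\ge1-1.6R$.
\end{proof}

For the rest of the section, let
\[
w=1+\frac{0.75R}{1-1.66R}=\frac{1-0.91R}{1-1.66R}.
\]

\begin{lemma}\label{lem:weight}
Every edge satisfies $1/y_i\le w^2\ell_i+2w\eps$.
\end{lemma}

\begin{proof}
We may take $i=n$. Delete the edge $\{n,1\}$ from the network. Let $H$ be the matrix defined like $G$ for the remaining path, and put $p=H_{nn}$, $q=H_{11}$ and $c=H_{1n}$. Recall that $0\le c\le\min(p,q)$.

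We first show that $p,q\ge1/w$. Let $p_j$ be the resistance between vertex $j$ and the ground in the subnetwork on the vertices $1,\dots,j$ of the path, so that $p=p_n$. The series and parallel laws give
\[
p_1=1,\qquad p_{j+1}=\varphi(x_j+p_j),\qquad\text{where }\varphi(u)=\frac{u}{1+u}.
\]
Let $\xi=\frac{4}{3R}(1-2R)\ge0$. By Lemmas~\ref{lem:eps} and~\ref{lem:three}, we have $x_j\ge\xi$ and $x_{j-1}+x_j\ge\xi+\frac8{15}$.

We claim that $p_j\ge\varphi(\xi+\frac5{11})$ for all $j$. This is clear for $j=1,2$. Suppose that $j\ge2$ and that the claim holds for $j-1$, so that $p_{j-1}\ge\varphi(\frac5{11})=\frac5{16}$. Since $\varphi$ is increasing and $1$-Lipschitz on $[0,\infty)$,
\begin{align*}
x_j+p_j&=\xi+(x_j-\xi)+\varphi(x_{j-1}+p_{j-1})\\
&\ge\xi+\varphi(x_j-\xi+x_{j-1}+p_{j-1})\\
&\ge\xi+\varphi\bigl(\tfrac8{15}+\tfrac5{16}\bigr)\ \ge\ \xi+\varphi\bigl(\tfrac56\bigr)\ =\ \xi+\tfrac5{11}.
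\end{align*}
This proves the claim for $j+1$. It follows that
\[
\frac1p\le1+\frac1{\xi+5/11}=1+\frac{0.75R}{1-2R+\frac{15}{44}R}\le w .
\]
Running along the path in the other direction gives $1/q\le w$.

We now put the edge back and write $x=x_n$. The Sherman--Morrison formula gives
\[
G_{1n}=c+\frac{(p-c)(q-c)}{x+p+q-2c}=\frac{pq+cx-c^2}{x+p+q-2c}\ \ge\ \frac{pq}{x+p+q}.
\]
Indeed, after clearing denominators, the difference between the two sides of the last inequality is
\[
c\bigl(x(x+p+q-c)+p(q-c)+q(p-c)\bigr)\ge0 .
\]
Hence $1/G_{1n}\le x/(pq)+1/p+1/q\le w^2x+2w$. Multiplying by $\eps$ proves the lemma.
\end{proof}

\subsection{Charging the Edges}

We need two numerical facts about the parameters.

\begin{lemma}\label{lem:num}
We have $\kappa^2w^2+2\kappa w\eps\le1$ and $\kappa^3w^4(\kappa+\sqrt3R)\le1$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:kappa} and $R\le\frac12$,
\begin{align*}
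\kappa w&\le1-1.59R+0.75R\Bigl(1+\frac{0.07R}{1-1.66R}\Bigr)\\
&\le1-0.84R+0.31R^2\ \le\ 1-0.75R+0.14R^2 .
\end{align*}
Since $2\eps\le1.5R$, we get $\kappa w(\kappa w+2\eps)\le(1+0.14R^2)^2-(0.75R)^2\le1$.

For the second inequality, note that $\kappa+\sqrt3R\le1+0.15R\le e^{0.15R}$. It is thus enough to show that
\[
\Phi(R)=3\ln(1-1.59R)+4\ln(1-0.91R)-4\ln(1-1.66R)+0.15R
\]
is nonpositive on $[0,\frac12]$. This function is convex there, because
\[
\Phi''(R)\ge\frac{4(1.66)^2-3(1.59)^2-4(0.91)^2}{(1-1.66R)^2}=\frac{0.1257}{(1-1.66R)^2}>0 .
\]
At the endpoints, $\Phi(0)=0$ and $e^{\Phi(1/2)}=(0.205)^3(0.545/0.17)^4e^{0.075}<0.911\cdot1.078<1$.
\end{proof}

\begin{lemma}\label{lem:edge}
Every edge satisfies
\[
\frac{(\ell_i-\kappa)_+^2}{\ell_i+\sqrt3R}+y_i(a_i^2-1)\ \ge\ 2\kappa(a_i-1).
\]
\end{lemma}

\begin{proof}
Put $u=(\ell_i-\kappa)_+$, $z=a_i-1\ge0$ and $b=\kappa w^2$. By Lemma~\ref{lem:weight} and the first part of Lemma~\ref{lem:num},
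\[
\kappa/y_i\le\kappa^2w^2+2\kappa w\eps+b(\ell_i-\kappa)\le1+bu .
\]
So $y_i\ge y$, where $y=\kappa/(1+bu)$. Minimizing a quadratic in $z$ gives
\[
y_i(a_i^2-1)-2\kappa z\ \ge\ yz^2-2(\kappa-y)z\ \ge\ -\frac{(\kappa-y)^2}{y}\ =\ -\frac{\kappa b^2u^2}{1+bu}.
\]
If $u=0$, we are done. Otherwise $\ell_i=\kappa+u$, and it remains to check that
\[
\kappa b^2(\kappa+\sqrt3R)+\kappa b^2u\le1+bu .
\]
This holds term by term: Lemma~\ref{lem:num} gives $\kappa b^2(\kappa+\sqrt3R)\le1$ and $\kappa b=\kappa^2w^2\le1$.
\end{proof}

\subsection{Disjoint Uniform Balls}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:struct} and Lemma~\ref{lem:edge} give $2(L-n\kappa)\ge2\kappa\sum_i(a_i-1)$, that is, $L\ge\kappa\sum_ia_i$. Undoing the scaling, we have shown that for \emph{every} order $\sigma$,
\[
|TSPN(\sigma)|\ge\kappa_n(R/s)\cdot|TSP(\sigma)| .
\]
Taking $\sigma$ to be the order of $TSPN^*$ and using $|TSP(\sigma)|\ge|TSP^*|$ proves the inequality. For the regular simplex we have $|TSP^*|=ns$, and $|TSPN^*|=ns\,\kappa_n(R/s)$ by Corollary~\ref{cor:kappa}. The estimate for $\rho_n$ is Lemma~\ref{lem:limit}.
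\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), apply Theorem~\ref{thm:main} with $2R$ in place of $s$ and use $|TSP^*|\ge2Rn$. For (b), combine the theorem with the bound $\kappa_n(R/s)\ge1-\sqrt3R/s$ from Corollary~\ref{cor:kappa}.
\end{proof}

\section{Lower Bounds in Fixed Dimension}

In this section we prove Theorem~\ref{thm:fixed}. The inequality $\rho'(d)\le\rho(d)$ is immediate, and $\rho(d)\le\rho$ follows from Theorem~\ref{thm:main}. All the examples below have $R=\frac12$ and centers at pairwise distance at least $1$, so that $|TSP^*|\ge n$.

\subsection{Helices}

In the tour of Lemma~\ref{lem:simplex}, centers that are far apart in the order hardly affect each other. This suggests asking only that every $d+1$ \emph{consecutive} centers form a regular simplex. For $d=3$ this is the Boerdijk--Coxeter helix~\cite{Cox}. Such chains of simplices also appear in the work of Smith and Smith~\cite{SS} on the Steiner ratio.

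\begin{lemma}\label{lem:helix}
For every even $m$, there are $m$ disjoint balls of radius $\frac12$ in $\mathbb{R}^3$ with a tour of length at most $0.3183m+O(1)$, and $m$ such balls in $\mathbb{R}^4$ with a tour of length at most $0.2492m+O(1)$.
\end{lemma}

\begin{proof}
In $\mathbb{R}^3$, let $\cos\psi=-\frac23$ and
\[
O_k=\Bigl(\frac{k}{\sqrt{10}},\ \frac{3\sqrt3}{10}\cos k\psi,\ \frac{3\sqrt3}{10}\sin k\psi\Bigr).
\]
Then $|O_jO_{j+k}|^2=\frac{k^2}{10}+\frac{27}{50}(1-\cos k\psi)$. Since $\cos2\psi=-\frac19$ and $\cos3\psi=\frac{22}{27}$, this equals $1$ for $k=1,2,3$. For $k\ge4$ the first term exceeds $1$.

In $\mathbb{R}^4$, let $\cos\psi=-\frac14$ and
\[
O_k=\Bigl(\frac{k}{\sqrt{20}},\ \frac{4}{\sqrt{75}}\cos k\psi,\ \frac{4}{\sqrt{75}}\sin k\psi,\ (-1)^k\sqrt{\frac5{48}}\Bigr).
\]
Then $|O_jO_{j+k}|^2=\frac{k^2}{20}+\frac{32}{75}(1-\cos k\psi)+\frac5{24}(1-(-1)^k)$. For $k=2,3,4$, the values of $\cos k\psi$ are $-\frac78$, $\frac{11}{16}$ and $\frac{17}{32}$. So the squared distance equals $1$ for $k=1,\dots,4$. For $k\ge5$ the first term exceeds $1$.

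In both cases, the centers are at a common distance $A$ from the first coordinate axis, namely $A=3\sqrt3/10$ and $A=\sqrt{127}/20$. Let $P_k$ be obtained by moving $O_k$ a distance $\frac12$ straight towards this axis. This multiplies all coordinates but the first by $1-\frac1{2A}$. Consequently, $|P_kP_{k+1}|^2$ equals
\[
\frac1{10}+\frac9{10}\Bigl(1-\frac5{3\sqrt3}\Bigr)^2<0.3183^2
\qquad\text{and}\qquad
\frac1{20}+\frac{19}{20}\Bigl(1-\frac{10}{\sqrt{127}}\Bigr)^2<0.2492^2,
\]
respectively. To close the tour, take $O_1,\dots,O_{m/2}$ together with a copy translated by $3$ in the second coordinate. The two copies are more than $1$ apart because $A<0.6$. We go up along one of them and down along the other.
\end{proof}

Since $1/0.3183>3.14$ and $1/0.2492>4$, we obtain $\rho(3)>3.14$ and $\rho(4)>4$.

\subsection{Re-optimizing the Points of Contact}

One additional dimension suffices to force the optimal tour on the centers into long straight runs. Along such a run, moving the points of contact gains almost nothing.

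\begin{lemma}\label{lem:stack}
Let $m$ be even, and suppose that $m$ disjoint balls of radius $\frac12$ in $\mathbb{R}^{d-1}$ have a tour of length $L_0$. Then $\rho'(d)\ge m/(L_0+2)$.
\end{lemma}

\begin{proof}
Let $Q_1,\dots,Q_m$ be the centers, and fix $0<\eta<1$. We place $n=mN$ balls of radius $\frac12$ at the points $((1+\eta)Q_i,\,j)\in\mathbb{R}^d$, for $1\le i\le m$ and $1\le j\le N$. We call the points with the same $i$ a column, and those with the same $j$ a layer.

Scale the given tour by $1+\eta$ and move each of its $m$ points of contact by at most $\eta/2$. This gives a tour of one layer of length at most $(1+\eta)L_0+\eta m$. We use a translate of it in every layer, and we join the layers by a vertical segment traversed twice. Thus
\[
|TSPN^*|\le N\bigl((1+\eta)L_0+\eta m+2\bigr).
\]

Since $m$ is even, we can tour the centers by going alternately up and down the columns. Hence $|TSP^*|\le n+C$, where $C$ does not depend on $N$. Neighbors in a column are at distance $1$, and all other pairs of centers are at distance at least $1+\eta$. So an optimal tour on the centers, with order $\sigma$, has $t\le C/\eta$ edges that do not join neighbors in a column. Removing them leaves $t$ straight vertical runs with $n-t$ edges in total. The first and last balls of a run with $k$ edges are at distance at least $k-1$. Therefore
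\[
|TSPN(\sigma)|\ge n-2t\ge mN-2C/\eta .
\]
Letting $N\to\infty$ and then $\eta\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Only the lower bounds on $\rho'$ remain. Applying Lemma~\ref{lem:stack} to the example in $\mathbb{R}^4$ from Lemma~\ref{lem:helix} and letting $m\to\infty$ gives $\rho'(5)\ge1/0.2492>4$.

For $d\ge4$, let $m=2\lfloor d/2\rfloor$. A regular simplex with $m$ vertices fits in $\mathbb{R}^{d-1}$, and by Lemmas~\ref{lem:simplex} and~\ref{lem:limit} its balls have a tour of length at most $m/\rho$. Lemma~\ref{lem:stack} now gives
\[
\rho'(d)\ \ge\ \frac{1}{1/\rho+2/m}\ \ge\ \rho-\frac{2\rho^2}{d-1}.\qedhere
\]
\end{proof}

\end{document}
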